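\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\MPv}{\mathrm{MP}^{\vee}}
\newcommand{\SL}{\mathrm{SLEM}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}
\title[Constructive strength of the existence of Nash equilibrium]{The constructive strength of the existence of Nash equilibrium in a finite strategic game with sequentially locally non-constant payoff functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tanaka asserted, in Bishop style constructive mathematics (BISH), that a finite game with sequentially locally non-constant payoff functions has a Nash equilibrium. We show that this assertion has no proof in BISH, and that it follows from the disjunctive Markov principle. Its hypothesis refers to a finite cover of the space of profiles. For covers with a Lebesgue number it is equivalent to a symmetric $\Delta^0_1$ law of excluded middle. For covers which need only have dense union it is equivalent to the disjunctive Markov principle. We then prove in BISH that a finite game has an equilibrium if every path of profiles with distinct endpoints contains a profile with a profitable deviation.
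\end{abstract}

\maketitle

\section{Introduction}
Brouwer's fixed point theorem is equivalent, in Bishop style constructive mathematics (BISH), to the lesser limited principle of omniscience LLPO, which says that $a\leq 0$ or $a\geq 0$ for every real number $a$. See \cite{hend}, and \cite{kawai} for a finer analysis. The existence of Nash equilibria also implies LLPO \cite{bridges}, and its degree of non-computability is studied in \cite{pauly} and \cite{cp}. A constructive existence theorem therefore needs a further hypothesis. Starting from a conjecture of van Dalen \cite{da} and from the notion of sequentially at most one maximum in \cite{bbs}, Tanaka proposed \emph{sequential local non-constancy}: the space is covered by finitely many totally bounded sets, in each of which any two sequences of approximate solutions approach each other. He presented proofs that this hypothesis yields a fixed point \cite{ta1} and a Nash equilibrium \cite{ta}.

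Both proofs pass from the fact that the minimum of finitely many infima is $0$ to the claim that one of these infima is $0$ (in \cite{ta}, at step (3) of the proof of Theorem 1). In general this inference is LLPO. One might expect it to be avoidable. Classically the hypothesis says that there are finitely many solutions, and in that case the index methods of computable analysis produce one of them \cite{blmp}. So what is really needed to pass from sequential local non-constancy to an equilibrium, and is there a form of non-constancy for which BISH suffices?

The answer involves two consequences of Markov's principle. Here $a$ ranges over the real numbers.
\begin{description}
\item[$\MPv$] If $\neg(a=0)$, then $a\leq 0$ or $a\geq 0$.
\item[$\SL$] If $a\leq 0$ implies $a<0$, and $a\geq 0$ implies $a>0$, then $a<0$ or $a>0$.
\end{description}
The first is the disjunctive Markov principle \cite{mand}, \cite{hend2}. It follows from LLPO and it implies the second, which is a symmetric form of the $\Delta^0_1$ law of excluded middle\footnote{The usual form \cite{abhk} says that $\exists \nu(\alpha_\nu=1)$ is decidable whenever it is equivalent to $\forall \nu(\beta_\nu=0)$, for binary sequences $\alpha$ and $\beta$. It implies $\SL$. For variants of this principle, their underivability, and their separation from $\MPv$ over formal systems of constructive analysis, see \cite{fin}, \cite{kohl} and \cite[Section 2.4]{diener}.}. We prove the following results in BISH.
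\begin{enumerate}
\item If the cover is required to have a Lebesgue number, each of Tanaka's two statements is equivalent to $\SL$ (Theorem \ref{t1}).
\item If the cover is only required to have dense union, as the small simplices of a partition do, each is equivalent to $\MPv$ (Theorem \ref{t2}).
\item The statements as printed follow from $\MPv$ and imply $\SL$. They are not provable in BISH, even for zero-sum $2\times 2$ games and for affine maps of an interval (Corollary \ref{c1}). We do not determine their exact place between the two principles.
\item A finite game has a Nash equilibrium if every path of profiles with distinct endpoints contains a profile with a profitable deviation (Theorem \ref{t3}). Classically this hypothesis is equivalent to Tanaka's. If we assume only that no such path consists of equilibria, the statement is again equivalent to $\MPv$ (Theorem \ref{t4}).
\end{enumerate}

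In particular, a game has an equilibrium if it has \emph{at most one} in the positive sense that, of any two distinct profiles, one admits a profitable deviation. Berger and Svindland \cite[Section 5.4]{bs} obtained such a result for two-person zero-sum games by a convexity argument, confirming a conjecture in \cite{bridges}. Theorem \ref{t3} allows any number of players, arbitrary real payoffs and several equilibria. It has no counterpart in BISH for general maps, because in recursive mathematics there is a uniformly continuous map of the square which moves every point \cite{orevkov}, \cite{baigger}. For maps of compact spaces with approximate fixed points, the passage from at most one fixed point to existence is equivalent to the fan theorem \cite{bi}.

Section 2 derives a parity of regions from Sperner's lemma. Section 3 treats sequential local non-constancy, and Section 4 treats non-constancy along paths.

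We work in BISH as in \cite{bb}, with dependent choice. We use the maximum norm, and $p\neq q$ (``distinct'') means $|p-q|>0$. Totally bounded sets are inhabited. A statement $A$ is \emph{stable} if $\neg\neg A$ implies $A$; inequalities $a\leq b$ are stable. A statement is $\Sigma^0_1$ if it is equivalent to $\exists\nu(\alpha_\nu=1)$ for some binary sequence $\alpha$. Inequalities $a>0$ are $\Sigma^0_1$, and so are finite conjunctions and countable disjunctions of $\Sigma^0_1$ statements. We often use that $\neg\neg$ preserves implications and finite conjunctions.

\section{Sperner's lemma and parity}\label{sec2}
Let $\Delta$ denote a standard simplex of finite dimension. The following notion lets us treat maps and games together.

\begin{defn}[Brouwer problem]
Let $X$ be a compact subset of a Euclidean space and let $g:X\to[0,\infty)$ be uniformly continuous. We call $(X,g)$ a Brouwer problem if there are uniformly continuous maps $\Phi:\Delta\to\Delta$ and $R:\Delta\to X$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that $|\Phi(x)-x|<\delta$ implies $g(R(x))<\varepsilon$.
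\end{defn}

A uniformly continuous map $\varphi:\Delta\to\Delta$ gives the Brouwer problem with $X=\Delta$ and $g(p)=|\varphi(p)-p|$. Games are considered in the next section.

Fix a Brouwer problem. Call a uniformly continuous function $u:X\to\mathbb{R}$ \emph{clean} if
\[c(u)=\inf_{p\in X}\max(g(p),|u(p)|)>0.\]
We think of $u$ as the region where $u<0$. Cleanness says that good approximate zeros of $g$ stay away from the boundary of this region. The next lemma is a constructive form of the classical fixed point index modulo 2.

\begin{lem}[Parity]\label{parity}
To each clean $u$ we can assign $\iota(u)\in\mathbb{Z}/2\mathbb{Z}$ so that the following hold, where ``$u$ is odd'' means that $u$ is clean and $\iota(u)=1$.
\begin{enumerate}
\item The constant function $-1$ is odd.
\item If $u$ is odd, then for each $\varepsilon>0$ there is $p\in X$ with $u(p)<0$ and $g(p)<\varepsilon$.
\item If $u$ and $v$ are clean, then so are $\max(u,v)$ and $\max(u,-v)$, and
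\[\iota(u)=\iota(\max(u,v))+\iota(\max(u,-v)).\]
\item Let $u$ be odd, let $v_1,\dots,v_s$ be clean, and suppose that at each point of $X$ some $v_i$ is negative. Then $\max(u,-v_1,\dots,-v_{i-1},v_i)$ is odd for some $i$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

For a given $u$ the statement ``$u$ is odd'' is $\Sigma^0_1$. Indeed, choose $\alpha$ such that $c(u)>0$ is equivalent to $\exists\nu(\alpha_\nu=1)$. Whenever $\alpha_\nu=1$ the parity $\iota(u)$ is defined, and we replace $\alpha_\nu$ by it.

To find clean regions we count approximate zeros. For a totally bounded set $H\subset X$, an integer $k\geq 1$ and $\varepsilon>0$ put
\[\mu_k(H,\varepsilon)=\inf_{p^0,\dots,p^k\in H}\max\Bigl(g(p^0),\dots,g(p^k),\ \varepsilon-\min_{i<j}|p^i-p^j|\Bigr).\]
This infimum exists and is non-negative. There cannot be $k+1$ points of $H$, at mutual distances at least $\varepsilon$, at which $g<\mu_k(H,\varepsilon)$.

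\begin{lem}\label{radii}
Let $x\in X$ and $r>0$, and let the totally bounded set $H\subset X$ contain all $p\in X$ with $|p-x|<3r$. If $\mu_k(H,r/(3k))>0$, then one of the functions
\begin{equation}
p\mapsto |p-x|-r(1+i/k),\qquad i=0,\dots,k,\label{balls}
\end{equation}
is clean.
\end{lem}
\begin{proof}
Call these functions $u_0,\dots,u_k$, and put $\varepsilon=r/(3k)$ and $\mu=\mu_k(H,\varepsilon)$. Suppose that $\max_i c(u_i)<\min(\mu,\varepsilon)$. Then there are points $p^i$ with $g(p^i)<\mu$ and $|u_i(p^i)|<\varepsilon$. They lie in $H$. The radii differ by at least $3\varepsilon$, so the mutual distances of these points exceed $\varepsilon$. This is impossible. Hence $\max_i c(u_i)\geq\min(\mu,\varepsilon)>0$, and some $c(u_i)$ is positive.
\end{proof}

The first part of the next lemma uses the familiar idea of following a region of non-zero index, as in \cite{blmp}. In the second part we locate such regions without ever obtaining a proof that they are clean.

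\begin{lem}\label{chase}
Let $k\geq 1$. The function $g$ has a zero in each of the following cases.
\begin{enumerate}
\item $\mu_k(X,\varepsilon)>0$ for every rational $\varepsilon>0$.
\item $\MPv$ holds, and $\neg\neg(\mu_k(X,\varepsilon)>0)$ for every rational $\varepsilon>0$.
\end{enumerate}
\end{lem}

For the proof, and for later use, we put our two principles in logical form.

\begin{lem}\label{logic}
Let $P$, $Q$, $P_1,\dots,P_s$ be $\Sigma^0_1$ statements.
\begin{enumerate}
\item There is a real number $a$ such that $a>0$ implies $P$, $a<0$ implies $Q$, and $P\vee Q$ implies $a\neq 0$.
\item Assume $\MPv$. If $\neg\neg(P_1\vee\dots\vee P_s)$, then $\neg\neg P_i$ for some $i$.
\item Assume $\SL$. If every $P_i$ is stable, then $P_1\vee\dots\vee P_s$ is stable.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\alpha$ and $\beta$ be binary sequences for $P$ and $Q$. Put $\theta_\nu=0$ unless $\nu$ is the first index with $\alpha_\nu=1$ or $\beta_\nu=1$. At that index put $\theta_\nu=1$ if $\alpha_\nu=1$, and $\theta_\nu=-1$ otherwise. Then $a=\sum_\nu\theta_\nu2^{-\nu}$ satisfies (1).

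By induction it is enough to prove (2) and (3) for two statements $P$ and $Q$. Assume $\neg\neg(P\vee Q)$, so that $\neg(a=0)$. Then $a\geq 0$ implies $\neg\neg P$, and $a\leq 0$ implies $\neg\neg Q$. This gives (2). If $P$ and $Q$ are stable, then $a\geq 0$ implies $P$, hence $a\neq 0$, hence $a>0$. In the same way $a\leq 0$ implies $a<0$. So $\SL$ gives $P\vee Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chase}]
For each $\nu\geq 1$ fix a finite list $N_\nu$ which is a $2^{-\nu}$-approximation to $X$. For an entry $x$ of $N_\nu$, call the functions (\ref{balls}) with $r=2^{-\nu}$ the \emph{balls of level $\nu$ at $x$}. For $x_1\in N_1,\dots,x_\nu\in N_\nu$ let $O(x_1,\dots,x_\nu)$ be the following statement.
\begin{quote}
There is an odd function $\max(-1,\pm v_1,\dots,\pm v_s)$, where the $v_i$ are balls, and for each $j\leq\nu$ a ball of level $j$ at $x_j$ occurs with the sign $+$.
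\end{quote}
The expressions in question can be enumerated, so this statement is $\Sigma^0_1$. For $\nu=0$ it holds by Lemma \ref{parity}(1).

If $\mu_k(X,2^{-\nu-1}/(3k))>0$, then by Lemma \ref{radii} there is a clean ball of level $\nu+1$ at each entry of $N_{\nu+1}$. Lemma \ref{parity}(4) then shows that
\[O(x_1,\dots,x_\nu)\ \Longrightarrow\ O(x_1,\dots,x_\nu,x)\text{ for some }x\in N_{\nu+1}.\]
In case (1) this implication holds for all $\nu$. In case (2) its double negation holds, and Lemma \ref{logic}(2) gives the same implication with $\neg\neg O$ in place of $O$. In both cases dependent choice yields a sequence $(x_\nu)$ with $\neg\neg O(x_1,\dots,x_\nu)$ for all $\nu$.

By Lemma \ref{parity}(2), $O(x_1,\dots,x_\nu)$ gives points $p$ with $g(p)$ arbitrarily small and $|p-x_j|<2^{1-j}$ for all $j\leq\nu$. So it implies $|x_j-x_\nu|\leq 2^{2-j}$ for $j\leq \nu$. It also implies $g(x_\nu)\leq\varepsilon$ whenever $g$ varies by at most $\varepsilon$ over distances less than $2^{1-\nu}$. These inequalities are stable, so they hold for our sequence. Thus $(x_\nu)$ converges to a zero of $g$.
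\end{proof}

\section{Nash equilibrium and sequential local non-constancy}\label{sec3}
As in \cite{ta}, a game has $n$ players with $m$ pure strategies $s_{i1},\dots,s_{im}$ each, and real payoffs. Let $\PP$ be the set of profiles $p=(p_{ij})$ of mixed strategies, and let $\pi_i$ be the expected payoff of player $i$. Put
\[e_{ij}(p)=\pi_i(s_{ij},p_{-i})-\pi_i(p),\qquad e^+_{ij}=\max(e_{ij},0),\qquad g(p)=\max_{i,j}e^+_{ij}(p).\]
The Nash equilibria are the zeros of $g$, and $g(p)>0$ means that $p$ admits a profitable deviation.

\begin{lem}\label{game}
$(\PP,g)$ is a Brouwer problem.
\end{lem}
\begin{proof}
A common positive affine change of the payoffs multiplies $g$ by a positive constant, so we may assume that the payoffs lie in $[0,1]$. Nash's map \cite{nash} is given by $\psi_{ij}(p)=(p_{ij}+e^+_{ij})/(1+\sum_l e^+_{il})$. Since $\sum_jp_{ij}e_{ij}=0$, we have
\[\sum_j e_{ij}\,(\psi_{ij}(p)-p_{ij})=\frac{\sum_j(e^+_{ij})^2}{1+\sum_l e^+_{il}}.\]
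Hence $g(p)^2\leq m(m+1)|\psi(p)-p|$. Let $\Delta$ be the standard simplex in $\mathbb{R}^{nm}$. For $x\in\Delta$ put $\sigma_i=\sum_jx_{ij}$, $\tau_i=|\sigma_i-1/n|$, and
\[R(x)_{ij}=\frac{x_{ij}+\tau_i}{\sigma_i+m\tau_i},\qquad \Phi(x)=\frac1n\psi(R(x)).\]
The denominators $\sigma_i+m\tau_i$ are at least $1/n$, so $R:\Delta\to\PP$ is uniformly continuous. Also $R(p/n)=p$ for $p\in\PP$. Therefore $|\psi(R(x))-R(x)|=|R(\Phi(x))-R(x)|$, which is uniformly small when $|\Phi(x)-x|$ is small.
\end{proof}

\begin{defn}[Covers]
Totally bounded subsets $H_1,\dots,H_l$ of $X$ form
\begin{enumerate}
\item a dense cover if their union is dense in $X$;
\item an exact cover if their union is $X$;
\item an overlapping cover if there is $\lambda>0$ (a Lebesgue number) such that each open ball of $X$ of radius $\lambda$ is contained in some $H_j$.
\end{enumerate}
\end{defn}

\begin{defn}[Sequential local non-constancy]
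A set $H\subset X$ has sequentially at most one zero if $|p_\nu-q_\nu|\to 0$ for all sequences $(p_\nu)$, $(q_\nu)$ in $H$ such that $g(p_\nu)\to 0$ and $g(q_\nu)\to 0$. A Brouwer problem, or the map or game from which it comes, is sequentially locally non-constant on a cover if every member of the cover has sequentially at most one zero.
\end{defn}

Overlapping covers are exact, and exact covers are dense. Classically, each of the three kinds of sequential local non-constancy says that $g$ has finitely many zeros. Definition 3 of \cite{ta1} and Definition 4 of \cite{ta} ask for exact covers by arbitrarily small sets. The latter also asks for such covers of the faces of $\PP$, and for $g>0$ at the boundary points which are chosen to correspond to the vertices of a simplex.

The argument for the next lemma is due to Berger, Bridges and Schuster \cite{bbs}, and it is also used in \cite{ta}. Note the extra hypothesis in its second part.

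\begin{lem}\label{seq}
Let $H\subset X$ be totally bounded with sequentially at most one zero, and let $\varepsilon>0$.
\begin{enumerate}
\item $\neg\neg(\mu_1(H,\varepsilon)>0)$.
\item If $\inf_Hg=0$, then $\mu_1(H,\varepsilon)>0$, and $g$ has a zero in $X$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\mu=\mu_1(H,\varepsilon)$. If $\mu<\min(1/\nu,\varepsilon/2)$, there are $p_\nu,q_\nu\in H$ with $g(p_\nu),g(q_\nu)<1/\nu$ and $|p_\nu-q_\nu|>\varepsilon/2$. So $\mu=0$ is impossible, which is (1).

Let $\inf_Hg=0$, and choose $r_\nu\in H$ with $g(r_\nu)<1/\nu$. For each $\nu$, either $\mu<\min(1/\nu,\varepsilon/2)$ or $\mu>0$. In the first case choose $p_\nu,q_\nu$ as above, and in the second put $p_\nu=q_\nu=r_\nu$. For some $\nu$ we have $|p_\nu-q_\nu|<\varepsilon/2$, and for that $\nu$ the second case was chosen. Thus $\mu>0$. Any two $r_\nu$ with $1/\nu<\mu$ are within $\varepsilon$ of each other. Since $\varepsilon$ was arbitrary, $(r_\nu)$ converges to a zero of $g$.
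\end{proof}

\begin{thm}\label{t1}
The following are equivalent in BISH.
\begin{enumerate}
\item[(a)] $\SL$.
\item[(b)] Every uniformly continuous map of a simplex to itself which is sequentially locally non-constant on an overlapping cover has a fixed point.
\item[(c)] Every finite game which is sequentially locally non-constant on an overlapping cover has a Nash equilibrium.
\end{enumerate}
The equivalence remains true if (b) is restricted to affine maps of $[0,1]$ and (c) to zero-sum $2\times2$ games.
\end{thm}
\begin{proof}
In steps (1)--(3) we assume $\SL$, and find a zero for any Brouwer problem which is sequentially locally non-constant on a cover with Lebesgue number $\lambda$. Step (4) gives the converses.
\begin{enumerate}
\item Choose $0<r<\lambda/3$ and an $r$-approximation $x_1,\dots,x_s$ to $X$. For each $i$ let $H^i$ be a member of the cover which contains the ball of radius $\lambda$ about $x_i$. Put
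\[u_i(p)=|p-x_i|-r,\qquad u'_i(p)=|p-x_i|-2r.\]
Apply Lemma \ref{logic}(1) to the statements ``$u_i$ is clean'' and ``$u_i'$ is clean'' to get a real number $a_i$. By Lemma \ref{radii} with $k=1$,
\begin{equation}
\mu_1(H^i,r/3)>0\ \Longrightarrow\ a_i\neq 0.\label{fire}
\end{equation}
When $a_i\neq0$, define $v_i=u_i$ if $a_i>0$ and $v_i=u'_i$ if $a_i<0$. This function is clean. Let $O_i$ be the $\Sigma^0_1$ statement
\[(a_i>0\text{ and }u_i\text{ is odd})\quad\text{or}\quad(a_i<0\text{ and }u'_i\text{ is odd}).\]
Every point at which $u_i$ or $u_i'$ is negative lies in $H^i$. So by Lemma \ref{parity}(2)
\begin{equation}
O_i\ \Longrightarrow\ \inf_{H^i}g=0.\label{sound}
\end{equation}

\item Each $O_i$ is stable. Assume $\neg\neg O_i$. The conclusion of (\ref{sound}) is stable, so $\inf_{H^i}g=0$. By Lemma \ref{seq}(2) and (\ref{fire}) we get $a_i\neq0$. Now $\iota(v_i)$ is defined. It cannot be $0$, since that would refute $O_i$. Hence $O_i$ holds.

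\item We show $\neg\neg(O_1\vee\dots\vee O_s)$. By Lemma \ref{seq}(1) and (\ref{fire}) we have $\neg\neg(a_i\neq0)$ for each $i$. So it suffices to derive some $O_i$ from the assumption that $a_i\neq 0$ for all $i$.

Under this assumption all the $v_i$ are defined, and at each point one of them is negative. By Lemma \ref{parity}(1) and (4) there are an index $i$ and an odd function $w\geq v_i$. By Lemma \ref{parity}(3),
\[\iota(v_i)=\iota(w)+\iota(\max(v_i,-w)).\]
Suppose that $\max(v_i,-w)$ is odd. Lemma \ref{parity}(2) then gives sequences $(p_\nu)$, $(q_\nu)$ in $H^i$, along which $g$ tends to $0$, with $w(p_\nu)<0<w(q_\nu)$. For large $\nu$ we have $w(q_\nu)-w(p_\nu)\geq 2c(w)>0$. This contradicts $|p_\nu-q_\nu|\to0$, because $w$ is uniformly continuous. Therefore $\iota(v_i)=1$, which gives $O_i$, as required.

By step (2) and Lemma \ref{logic}(3), some $O_i$ holds outright. By (\ref{sound}) and Lemma \ref{seq}(2), $g$ has a zero. Thus (a) implies (b) and (c).

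\item Replacing $a$ by $a/(4+4|a|)$, we need only prove $\SL$ for $|a|\leq1/4$. Let $G_a$ be the zero-sum game in Table \ref{ga}. If $y$ and $z$ are the probabilities with which Players 1 and 2 choose $U$, then
\[g(y,z)=\max(f_a(y),z),\qquad\text{where } f_a(y)=\max(a(1-y),-ay).\]
The affine map $\varphi_a(y)=(1-|a|)y+\max(a,0)$ of $[0,1]$ satisfies $|\varphi_a(y)-y|=f_a(y)$. Since $y<1$ or $y>0$ for every $y$,
\begin{equation}
f_a(y)=0\ \Longrightarrow\ a\leq0\text{ or }a\geq0.\label{sign}
\end{equation}

Suppose that $a$ satisfies the hypothesis of $\SL$. We claim that every set of diameter at most $1/4$ has sequentially at most one zero. Let $(y_\nu,z_\nu)$ and $(y'_\nu,z'_\nu)$ be sequences in such a set along which $g$ tends to $0$. Then $z_\nu$ and $z'_\nu$ tend to $0$. Either $y_1<2/3$ or $y_1>1/3$. In the first case all $y_\nu\leq11/12$, so $f_a(y_\nu)\to0$ gives $a\leq0$. By hypothesis $a<0$. Then $f_a(y)=|a|y$, and both $y_\nu$ and $y'_\nu$ tend to $0$. In the second case we get $a>0$ in the same way, and both tend to $1$. This proves the claim for $G_a$, and omitting $z$ proves it for $\varphi_a$.

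The square and the interval have overlapping covers by sets of diameter at most $1/4$. So each of (b) and (c) gives a zero of $f_a$. By (\ref{sign}) and the hypothesis on $a$, we have $a<0$ or $a>0$.\qedhere
\end{enumerate}
\end{proof}

\begin{table}[htpb]
\begin{center}
\begin{tabular}{cc|c|c|}
\multicolumn{2}{c}{}&\multicolumn{2}{c}{Player 2}\\ \cline{3-4}
& &$U$&$V$\\ \cline{2-4}
Player 1&\multicolumn{1}{|c|}{$U$}&$1+a,\ -1-a$&$a,\ -a$\\ \cline{2-4}
&\multicolumn{1}{|c|}{$V$}&$1,\ -1$&$0,\ 0$\\ \cline{2-4}
\end{tabular}
\vspace{.3cm}
\caption{The game $G_a$}
\label{ga}
\end{center}
\end{table}

\begin{thm}\label{t2}
The following are equivalent in BISH.
\begin{enumerate}
\item[(a)] $\MPv$.
\item[(b)] Every uniformly continuous map of a simplex to itself which is sequentially locally non-constant on a dense cover has a fixed point.
\item[(c)] Every finite game which is sequentially locally non-constant on a dense cover has a Nash equilibrium.
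\end{enumerate}
\end{thm}
\begin{proof}
We prove the two directions in turn.
\begin{enumerate}
\item Assume $\MPv$, and let a Brouwer problem be sequentially locally non-constant on a dense cover $H_1,\dots,H_l$. Among any $l+1$ points of the union, two lie in the same $H_j$. By density and continuity it follows that
\[\mu_l(X,\varepsilon)\geq\min_j\mu_1(H_j,\varepsilon).\]
Lemma \ref{seq}(1) gives $\neg\neg(\mu_l(X,\varepsilon)>0)$, and Lemma \ref{chase}(2) gives a zero.

\item Let $\neg(a=0)$, where again we may assume $|a|\leq1/4$. Put
\[J_1=[0,|a|],\qquad J_2=[|a|,1-|a|],\qquad J_3=[1-|a|,1].\]
These intervals are totally bounded. No point of $[0,1]$ has positive distance from all three, so they form a dense cover. From $f_a(y)\geq|a|\min(y,1-y)$ we get
\[f_a(y)\geq y^2\text{ on }J_1,\qquad f_a(y)\geq a^2\text{ on }J_2,\qquad f_a(y)\geq(1-y)^2\text{ on }J_3.\]
Consider a sequence along which $f_a$ tends to $0$. If it lies in $J_1$ it tends to $0$, and if it lies in $J_3$ it tends to $1$. It cannot lie in $J_2$, since then $a=0$. Thus $\varphi_a$ is sequentially locally non-constant on the $J_i$, and $G_a$ is so on the sets $J_i\times[0,1]$. By (\ref{sign}), each of (b) and (c) gives $a\leq0$ or $a\geq0$.\qedhere
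\end{enumerate}
\end{proof}

\begin{cor}\label{c1}
Theorem 1 of \cite{ta} and Theorem 1 of \cite{ta1} both follow from $\MPv$, and both imply $\SL$. Neither is provable in BISH, even for zero-sum $2\times2$ games and for affine maps of $[0,1]$, respectively.
\end{cor}
\begin{proof}
Exact covers are dense, so both statements follow from $\MPv$ by Theorem \ref{t2}.

Let $a$ be as in the claim in step (4) of the proof of Theorem \ref{t1}. That claim applies to all small sets, including subsets of faces. So $G_a$ and $\varphi_a$ satisfy all the covering conditions of \cite{ta} and \cite{ta1}. For the points which correspond to the vertices of the triangle we choose the midpoints of the three edges of $\PP$ other than $z=0$. At these points $g\geq1/2$. So either statement gives a zero of $f_a$, and hence $\SL$.

It remains to see that $\SL$ is not provable. We use a standard method. The topological model over Baire space $\mathbb{N}^{\mathbb{N}}$ satisfies intuitionistic set theory with dependent choice, and hence BISH \cite{fh}, \cite{grayson}, \cite[Section 7.2]{diener}. Its real numbers are the continuous real functions $a$ on Baire space. The truth value of $a>0$ is $\{t:a(t)>0\}$, and that of $a\geq0$ is the interior of $\{t:a(t)\geq0\}$. Let $a$ vanish at the zero sequence, and elsewhere let $a(t)=(-1/2)^\nu$, where $\nu$ is the first index with $t_\nu\neq0$. This function takes both signs in every neighborhood of its only zero. So $a\geq0$ has the same truth value as $a>0$, and $a\leq0$ the same as $a<0$. But the truth value of ``$a<0$ or $a>0$'' omits the zero sequence.
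\end{proof}

Markov's principle holds in recursive constructive mathematics, so both statements are true there. Their unprovability could not have been shown by a recursive counterexample.

\section{Nash equilibrium and non-constancy along paths}\label{sec4}
By a \emph{path} we mean a uniformly continuous map $\gamma:[0,1]\to\PP$ with $\gamma(0)\neq\gamma(1)$.

\begin{defn}[Non-constancy along paths]
A game is non-constant along paths if for every path $\gamma$ there is $t$ with $g(\gamma(t))>0$. It is weakly non-constant along paths if there is no path $\gamma$ with $g(\gamma(t))=0$ for all $t$.
\end{defn}

We shall use the fact that expected payoffs are polynomials. Cylindrical decomposition was applied to Nash equilibria with real payoffs by Crook and Pauly \cite{cp}, who use a non-computable oracle. We apply it only over the field $\Alg$ of real algebraic numbers, where the order is decidable. We need the following facts about semialgebraic sets and maps over $\Alg$; see \cite[Chapter 2]{bcr} and \cite{bpr}\footnote{These facts are available in BISH. Each asserts that every finite input has a finite output with a decidable property. Their proofs are elementary and can be carried out in Peano arithmetic, which is conservative over Heyting arithmetic for such assertions. Algorithms are given in \cite{bpr}.}.
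\begin{enumerate}
\item[(S1)] First order formulas define semialgebraic sets. We can decide whether such a set is empty, and find a point in it if it is not.
\item[(S2)] For a semialgebraic set $E\subset\Alg^N\times\Alg^M$ there is a finite partition of $\Alg^N$ into semialgebraic cells $C$ such that $E\cap(C\times\Alg^M)$ is a finite union of pieces. Each piece is the image of $C\times(0,1)^d$, for some $d\geq0$, under a semialgebraic homeomorphism which preserves the first component.
\item[(S3)] If $S$ is nonempty and semialgebraic, then $\dim(\overline{S}\setminus S)<\dim S$.
\item[(S4)] A continuous semialgebraic function on a nonempty closed bounded semialgebraic set is uniformly continuous and attains its minimum.
\end{enumerate}
We also need Bishop's lemma \cite[Chapter 4, (3.8)]{bb}. If $Y$ is an inhabited, complete, located subset of a metric space and $x$ is a point of the space, then there is $x'\in Y$ such that $x\neq x'$ implies $\operatorname{dist}(x,Y)>0$.

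\begin{lem}\label{descent}
For all $n$ and $m$ there is $k\geq1$ such that the following hold for every game of this size and every rational $\varepsilon>0$.
\begin{enumerate}
\item If the game is non-constant along paths, then $\mu_k(\PP,\varepsilon)>0$.
\item If it is weakly non-constant along paths, then $\neg\neg(\mu_k(\PP,\varepsilon)>0)$.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that the vector $\ba$ of all payoffs lies in $I=[0,1]^N$, where $N=nm^n$. Write $g(\bb,p)$ and $\mu(\bb)$ for the values of $g(p)$ and $\mu_k(\PP,\varepsilon)$ in the game $\bb\in I$. Then
\begin{equation}
|g(\bb,p)-g(\bb',p)|\leq2|\bb-\bb'|,\qquad|\mu(\bb)-\mu(\bb')|\leq2|\bb-\bb'|.\label{lip}
\end{equation}
In steps (1) and (2) all points have coordinates in $\Alg$.
\begin{enumerate}
\item Apply (S2) to $E=\{(\bb,p)\in I\times\PP:g(\bb,p)=0\}$, and let $k\geq1$ bound the total number of pieces. Call a cell $C$ \emph{degenerate} if some piece over it has $d\geq1$. Taking the image of a fixed segment of $(0,1)^d$, we get for each degenerate cell a continuous semialgebraic map $\gamma:C\times[0,1]\to\PP$ with
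\begin{equation}
g(\bb,\gamma(\bb,t))=0,\qquad\gamma(\bb,0)\neq\gamma(\bb,1).\label{test}
\end{equation}

Algebraic profiles are dense in $\PP$. So by (S4) the infimum defining $\mu(\bb)$ is attained at algebraic profiles. By (S1) and (\ref{lip}), $\mu$ is a continuous semialgebraic function. Its zero set $A_0\subset I$ is closed. Each $\bb\in A_0$ has $k+1$ distinct equilibria, and so lies in a degenerate cell. Thus $\gamma$ is defined on $A_0\times[0,1]$, though it need not be continuous there.

\item Given a closed semialgebraic set $A_i\subset A_0$, put
\[A_{i+1}=\bigcup_{C\neq C'}\overline{A_i\cap C}\cap\overline{A_i\cap C'},\]
where $C$ and $C'$ range over the cells. This is a closed semialgebraic subset of $A_i$. It lies in the union of the sets $\overline{A_i\cap C}\setminus(A_i\cap C)$. By (S3) the dimension falls at each step until the set is empty, so $A_{N+1}=\emptyset$. A point of $A_i\setminus A_{i+1}$ has a neighborhood in $A_i$ which lies in one cell. Hence $\gamma$ is continuous on $(A_i\setminus A_{i+1})\times[0,1]$.

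\item Now return to the real vector $\ba$, and assume that the game is non-constant along paths. Say that $\ba$ \emph{avoids} $A_i$ if some closed box with rational corners contains $\ba$ in its interior and contains no point of $A_i$. Certainly $\ba$ avoids $A_{N+1}$. We show that if $\ba$ avoids $A_{i+1}$, by means of a box $B$, then it avoids $A_i$.

Let $L=A_i\cap B$. By (S1) we can decide whether $L$ is empty, and if it is we are done. Otherwise $L$ is totally bounded: divide $B$ into small rational boxes, and choose a point of $L$ in each one that meets $L$. So its closure $Y$ in $\mathbb{R}^N$ is compact. By step (2) and (S4), $\gamma$ is uniformly continuous on $L\times([0,1]\cap\Alg)$, and $|\gamma(\bb,0)-\gamma(\bb,1)|$ has a positive lower bound on $L$. Therefore $\gamma$ extends to a uniformly continuous map $Y\times[0,1]\to\PP$, and (\ref{test}) holds for this extension.

By Bishop's lemma choose $\ba'\in Y$ such that $\ba\neq\ba'$ implies $\operatorname{dist}(\ba,Y)>0$. Apply the hypothesis on the game $\ba$ to the path $\gamma(\ba',\cdot)$. By (\ref{lip}) and (\ref{test}) we get $t$ with
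\[0<g(\ba,\gamma(\ba',t))\leq2|\ba-\ba'|.\]
So $\operatorname{dist}(\ba,Y)>0$. A smaller box about $\ba$ inside $B$ then misses $L$, and hence misses $A_i$.

\item After $N+1$ applications of step (3), $\ba$ avoids $A_0$ by means of some box $B$. By (S4), $\mu$ has a positive minimum on the algebraic points of $B\cap I$. Since $\ba$ is a limit of such points, $\mu(\ba)>0$ by (\ref{lip}). This proves the first assertion.

If the game is only weakly non-constant along paths, then in step (3) we get the double negation of the existence of $t$. So ``$\ba$ avoids $A_{i+1}$'' implies the double negation of ``$\ba$ avoids $A_i$''. There are finitely many steps, and we obtain $\neg\neg(\mu(\ba)>0)$.\qedhere
\end{enumerate}
\end{proof}

Classically this lemma shows that non-constancy along paths, like sequential local non-constancy, holds exactly when there are finitely many equilibria. Constructively it gives the following theorem, which needs no additional principle.

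\begin{thm}\label{t3}
In BISH, every finite game which is non-constant along paths has a Nash equilibrium.
\end{thm}
\begin{proof}
Combine Lemma \ref{game}, Lemma \ref{descent}(1) and Lemma \ref{chase}(1).
\end{proof}

\begin{cor}\label{c2}
In BISH, a finite game has a Nash equilibrium under each of the following hypotheses.
\begin{enumerate}
\item There is $l$ such that, among any $l+1$ pairwise distinct profiles, one admits a profitable deviation.
\item $\PP$ is a union of sets $H_1,\dots,H_l$ such that $g(p)>0$ or $g(q)>0$ whenever $p\neq q$ lie in the same $H_j$.
\item $g(p)>0$ or $g(q)>0$ whenever $p\neq q$.
\end{enumerate}
\end{cor}
\begin{proof}
Hypothesis (3) implies (2), and (2) implies (1) by the pigeonhole principle. For a path $\gamma$, the function $|\gamma(t)-\gamma(0)|$ comes arbitrarily close to every value between $0$ and $|\gamma(1)-\gamma(0)|$. So the path contains $l+1$ pairwise distinct profiles. Thus (1) implies non-constancy along paths.
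\end{proof}

Hypothesis (2) is the property which the proof of Lemma 4 of \cite{ta} sets out to derive from sequential local non-constancy. That proof assumes a sequence of approximate solutions in each $H_j$. Corollary \ref{c2} shows that the theorem of \cite{ta} becomes provable when this property is itself taken as the hypothesis. The next theorem shows that the positive form of the hypothesis of Theorem \ref{t3} is needed.

\begin{thm}\label{t4}
The following are equivalent in BISH.
\begin{enumerate}
\item[(a)] $\MPv$.
\item[(b)] Every finite game which is weakly non-constant along paths has a Nash equilibrium.
\item[(c)] Every finite game in which any two Nash equilibria are equal has a Nash equilibrium.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{descent}(2) and Lemma \ref{chase}(2), (a) implies (b). Clearly (b) implies (c). Assume (c), and let $\neg(a=0)$ with $|a|\leq 1/4$. If $a\neq0$, any two equilibria of $G_a$ are equal. Since equality is stable, this already follows from $\neg(a=0)$. So $G_a$ has an equilibrium, and (\ref{sign}) gives $a\leq0$ or $a\geq0$.
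\end{proof}

The game $G_a$ illustrates the difference between the hypotheses. Its edge $z=0$ is a path, so non-constancy along paths requires $a\neq0$, and then we know which strategy Player 1 prefers. Weak non-constancy holds as soon as indifference is impossible. Sequential local non-constancy on an overlapping cover holds as soon as each weak preference of Player 1 would be a strict one. That still does not tell the player which strategy to choose.

\section{Concluding Remarks}
Two questions remain open.
\begin{enumerate}
\item For exact covers we have placed the existence theorem between $\SL$ and $\MPv$. We do not know whether $\SL$ suffices. The proof of Theorem \ref{t1} uses the Lebesgue number to put each test region inside one member of the cover.
\item Lemma \ref{descent} rests on the semialgebraic dependence of $g$ on finitely many real parameters. Does it extend to other finite-dimensional families, such as economies whose excess demand functions involve real exponents?
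\end{enumerate}

\appendix
\section{Proof of the parity lemma}\label{app1}
Let $\Delta$ have coordinates $x_0,\dots,x_d$, and let $K_\nu$ be its $\nu$-th barycentric subdivision. The vertices of $K_\nu$ are rational. We use Sperner's lemma in the following form, which is constructive \cite{ta}, \cite{kawai}. If each vertex of a triangulation of a simplex is labeled by a vertex of the smallest face containing it, then the number of fully labeled simplices is odd.

Put $h(x)=\max_k(x_k-\Phi_k(x))$. The numbers $x_k-\Phi_k(x)$ have sum $0$, so $h\geq0$ and $|\Phi(x)-x|\leq(d+1)h(x)$. For rational $\eta>0$, an \emph{$\eta$-labeling} of $K_\nu$ gives each vertex $\xi$ a label $k$ such that $\xi_k>0$ and
\begin{equation}
x_k-\Phi_k(x)>h(x)-\eta\label{label}
\end{equation}
for all points $x$ of all simplices of $K_\nu$ with vertex $\xi$.

Such labelings exist for large $\nu$. Indeed, the numbers $\xi_k-\Phi_k(\xi)$ with $\xi_k>0$ have non-negative sum, and those with $\xi_k=0$ are non-positive. So the maximum of the former is $h(\xi)$, and we can choose $k$ with $\xi_k>0$ and $\xi_k-\Phi_k(\xi)>h(\xi)-\eta/2$. Uniform continuity then gives (\ref{label}) when the mesh is small. Summing (\ref{label}) over $k$, we see that $h<\eta$ on every fully labeled simplex.

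Let $u$ be clean. Call $\eta$ \emph{suitable} for $u$ if $h(x)<\eta$ implies $|u(R(x))|>\eta$. By the definition of a Brouwer problem, all sufficiently small $\eta$ are suitable. Take an $\eta$-labeling with $\eta$ suitable. On a fully labeled simplex $|u\circ R|>\eta$, so $u\circ R$ has constant sign there by the approximate intermediate value theorem. Define $\iota(u)$ to be the number, modulo 2, of fully labeled simplices on which $u\circ R$ is negative.

We show that two labelings give the same value. We may use the larger of the two numbers $\eta$ for both, because condition (\ref{label}) becomes weaker as $\eta$ grows.

First we pass from $K_\nu$ to $K_{\nu+1}$. A vertex $\xi'$ of $K_{\nu+1}$ is the barycenter of a face of $K_\nu$. Give it the label of some vertex $\xi$ of that face. Then $\xi_k>0$ implies $\xi'_k>0$, and each simplex of $K_{\nu+1}$ with vertex $\xi'$ lies in a simplex of $K_\nu$ with vertex $\xi$. So we get an $\eta$-labeling. By Sperner's lemma, a fully labeled simplex of $K_\nu$ contains an odd number of fully labeled simplices of $K_{\nu+1}$. The other simplices contain none. Hence the value is unchanged, and we may assume that both labelings are on the same $K_\nu$.

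Now pass from one labeling to the other by changing one vertex at a time. The conditions concern each vertex separately, so all intermediate labelings are $\eta$-labelings. A change at $\xi$ affects only the simplices with vertex $\xi$. By Sperner's lemma the total number of fully labeled simplices is odd before and after the change. So the number of those with vertex $\xi$ keeps its parity. On each of them, before or after the change, $u\circ R$ has the sign of $u(R(\xi))$. Thus either all of them are counted or none is, and the value is unchanged. So $\iota(u)$ is well defined.

It remains to check the four properties. Property (1) is Sperner's lemma. For (2), take $\eta$ small and $p=R(x)$, where $x$ lies in a simplex which is counted.

For (3), the inequality $|\max(u,\pm v)|\geq\min(|u|,|v|)$ gives
\[c(\max(u,\pm v))\geq\min(c(u),c(v))>0.\]
Take $\eta$ suitable for $u$, $v$ and both maxima. A fully labeled simplex which is counted for $u$ is counted for exactly one of the maxima, and the others are counted for neither.

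For (4), repeated use of (3) gives
\[1=\iota(u)=\sum_{i=1}^s\iota(\max(u,-v_1,\dots,-v_{i-1},v_i))+\iota(\max(u,-v_1,\dots,-v_s)).\]
The last function is positive everywhere, so its parity is $0$ by (2). Hence one term of the sum is $1$. This completes the proof of Lemma \ref{parity}.

\end{document}
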